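# Independences and entropies are not blind to non-classical causes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henson, Lal and Pusey proved that a causal structure imposes the same observable conditional independences in every generalised probabilistic theory. They also knew of no theory that violates a classical entropic inequality. We ask which theories really are indistinguishable by such data when the alphabets of the observed variables are unrestricted, and give two answers. Firstly, any two theories whose correlations differ, up to closure, on some causal structure allow different patterns of conditional independence on another. Secondly, every Bell-nonlocal correlation, however weak, violates a linear entropic inequality once finitely many copies of it are processed classically. This holds for any number of parties, settings and outcomes, and involves no post-selection.

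## 1 Introduction

A Bell inequality refers to particular values of particular variables. Much of causal inference uses coarser data: the conditional independences that hold, or the joint entropies of the variables. Such data ignore the labels of outcomes, and the resulting constraints apply to alphabets of every size.

There is evidence that these data also miss the difference between classical and non-classical causes. Wood and Spekkens [2] pointed out that local and nonlocal Bell experiments can have identical independences. Henson, Lal and Pusey (HLP) [1] proved that $d$-separation is sound and complete for generalised probabilistic theories, and extended a classical entropic inequality to all of them. In line-like causal structures, classical and quantum causes give the same entropy cone [7].

This suggests a converse question. *Which non-classical theories can pass for classical, or for one another, if only independences or entropies are inspected?* A natural candidate would be a theory whose nonlocality is very weak and noisy.

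**Our contribution.** Our first result concerns the *pattern* of a distribution, meaning the list of all its conditional independences. The HLP theorem describes the independences common to all patterns on a causal structure. We show that the collection of possible patterns determines the correlations of the theory, up to closure (Theorem 1 and Corollary 2). In particular, there are rules for deducing one independence from others that are valid for classical causes and fail for quantum causes.

An arbitrarily small perturbation can destroy a pattern. Our second result has no such weakness. For every nonlocal correlation we construct a causal structure and a linear inequality in its observed Shannon entropies. All classical models obey the inequality, and any theory containing the correlation violates it (Theorem 5). So a theory that obeys all classical entropic inequalities cannot violate any Bell inequality.

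**Related work.** The entropic Bell inequalities of Braunstein and Caves [4] use entropies post-selected on particular settings. Chaves [5] showed that, after mixing with local correlations, they detect all nonlocality for two parties with two settings and two outcomes. Vilasini and Colbeck [6] showed that the direct analogue fails for three outcomes. Without post-selection, Weilenmann and Colbeck [8] left open whether entropies separate any two of the classical, quantum and general cases.

Conditional independences can encode algebra, for both discrete [9, 10] and Gaussian [11] variables, and Theorem 1 is in this tradition. We borrow several tools:

- the four-atom distribution of Matúš and Studený [12];
- the description of direct products by binary operations [13];
- the copying of variables [14], in the form of inflation [15];
- the construction of common information from tensor products of polymatroids [16], of which Lemma 8 is a version.

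**Plan of paper.** Section 2 fixes the framework and describes the device used in both proofs. Section 3 treats independence patterns, and Section 4 treats entropies. Two lemmas are proved in the appendices.

## 2 Generalised Bayesian networks

### 2.1 Theories and correlations

We follow [1]. A *GDAG* is a directed acyclic graph whose nodes are marked as observed or unobserved. A *theory* $\mathcal T$ is a causal operational-probabilistic theory [3]. We assume, as usual, that classical randomness is available, and that tests can be coarse-grained and conditioned on earlier outcomes. Mixtures of tests are then tests.

A model on a GDAG $G$ puts a system on each edge leaving an unobserved node. It puts a test at each node for each value of that node's observed parents. Only observed nodes have non-trivial outcomes. We write $\mathcal T(G)$ for the resulting set of distributions, over all finite alphabets. The classical distributions are the marginals of ordinary Bayesian networks.

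In every theory, an observed node with only observed parents is given by an ordinary conditional distribution. We also use the soundness part of the HLP theorem: if observed sets $X$ and $Y$ are $d$-separated by an observed set $Z$, then $X\perp Y\mid Z$ throughout $\mathcal T(G)$. Here $\perp$ denotes probabilistic independence. Functional dependences between random variables are understood almost surely.

### 2.2 Gating a coin

Suppose that a referee sees the data of an experiment and tosses a fair coin $E$. For each event $U$ she records $N_U=1_UE$.

Neither patterns nor linear entropic inequalities distinguish one run from many independent runs. Over many runs, $E$ is a string, and given the data, $N_U$ reveals the positions of the runs in which $U$ occurred. The data therefore split $E$ into independent pieces. We shall show that any imitation of the experiment splits its own $E$ in a similar way, and that a small enough piece behaves like a single run.

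An imitation might try to fix the data of each run in advance. To prevent this, the referee records
$$\alpha=1_SE,\qquad \beta=1_{S'}(1-E)$$
for two disjoint events $S,S'$ of positive probability. These variables are independent given the data, and independent given $E$, but they are not independent. Their dependence will certify that the splitting varies with the data.

## 3 Independence patterns separate theories

Call a statement *elementary* if it has the form $X\perp Y$ or $X\perp Y\mid Z$ for distinct observed nodes.

**Theorem 1.** *Fix a GDAG $G$ and finite alphabets for its observed nodes. Let $\mathcal K$ be a non-empty set of distributions defined by finitely many inequalities $g_j(P)\ge0$, where the $g_j$ are rational polynomials. There are a GDAG $G^+$, a set $\Sigma$ of elementary statements, and an elementary statement $\varphi$, such that the following are equivalent for every theory $\mathcal T$:*

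1. *$\mathcal T(G)$ meets $\mathcal K$.*
2. *Some distribution in $\mathcal T(G^+)$, on any finite alphabets, satisfies $\Sigma$ but not $\varphi$.*

**Corollary 2.** *If some $P\in\mathcal T(G)$ lies outside the closure of $\mathcal T'(G)$, then on some GDAG there is a pattern that occurs in $\mathcal T$ and never in $\mathcal T'$.*

*Proof.* Take $\mathcal K$ to be a small rational box around $P$. ∎

For example, patterns separate classical theory from quantum theory, and quantum theory from boxworld. They also separate real from complex quantum theory, since these differ by a finite gap in an entanglement-swapping network [17].

There is no conflict with [1]. The separating patterns contain independences beyond those given by $d$-separation.

### 3.1 Recovering a single run

Let $\Omega$ be a finite set, let $S\subseteq\Omega$, and let $\mathcal M$ be a non-empty set of distributions on $\Omega$. Extend each of them to $\Theta=\Omega\times\{0,1\}^2$ by independent fair bits $B$ and $E$. We identify functions on $\Theta$ that induce the same partition, so there are finitely many. Put $\alpha=1_SE$ and $\beta=(1-1_S)(1-E)$.

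**Lemma 3.** *Suppose that jointly distributed finite random variables $\tilde f$ are assigned to the functions $f$ on $\Theta$, so that:*

- *(i) if $h$ is a function of $(f,g)$, then $\tilde h$ is a function of $(\tilde f,\tilde g)$;*
- *(ii) if $f\perp g$, or $f\perp g\mid h$, holds throughout $\mathcal M$, then the same statement holds with tildes;*
- *(iii) $\tilde\alpha$ and $\tilde\beta$ are dependent.*

*Then there is a random element $\omega$ of $\Omega$ such that $1_S(\omega)$ is not constant and, for every function $f$ on $\Omega$, the variable $f(\omega)$ is a function of $\tilde f$.*

*Proof. Step 1: the data split the coin.* Let $D$ be the projection of $\Theta$ that forgets $E$. For an event $U$ determined by $D$, put $N_U=1_UE$. By (i) and (ii), $\tilde D$ and $\tilde E$ are independent and determine all the other variables. Let $V$ be the support of $\tilde E$.

Fix a value $d$ of $\tilde D$. Write $e\sim_Ue'$ if $\tilde N_U$ takes the same value at $(d,e)$ and $(d,e')$. By (i), $\sim_{U\cup U'}$ is the intersection of $\sim_U$ and $\sim_{U'}$. For the certain event the relation is equality. Since $N_U\perp N_{U^c}\mid D$, every class of $\sim_U$ meets every class of $\sim_{U^c}$.

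Hence there is a unique element $e*_U^de'$ that is $\sim_U$-equivalent to $e$ and $\sim_{U^c}$-equivalent to $e'$. Both $N_U$ and $N_{U^c}$ are functions of $(1_U,E)$, so
$$*_U^d\ \text{ depends on }d\text{ only through the value of }\tilde 1_U. \tag{1}$$

An element of $V$ is determined by its classes under the relations $\sim_{\{z\}}$, where $z$ ranges over the values of $D$. Regard these classes as coordinates. Then $e*^d_Ue'$ takes the coordinates in $U$ from $e$ and the others from $e'$. For fixed $d$ this gives
$$e*e=e,\qquad (e*e')*e''=e*e''=e*(e'*e''), \tag{2}$$
$$e*_{U^c}e'=e'*_Ue,\qquad e*_{U\cap U'}e'=(e*_Ue')*_{U'}e', \tag{3}$$
$$e*_{U\triangle U'}e'=(e'*_{U'}e)*_U(e*_{U'}e'). \tag{4}$$
It also shows that any two operations $*,\circ$ with the same $d$ *commute*:
$$(e_1*e_2)\circ(e_3*e_4)=(e_1\circ e_3)*(e_2\circ e_4).$$

*Step 2: for $U,U'\subseteq\Omega$, the operations $*_U^d$ and $*_{U'}^{d'}$ commute for all $d,d'$.* Let $T$ be either of the events $\{B=1\}$ and $U\triangle\{B=1\}$. It is independent of $U'$. By (ii), some value $d''$ agrees with $d$ on $\tilde1_T$ and with $d'$ on $\tilde1_{U'}$. By (1), $*_T^d$ therefore commutes with $*_{U'}^{d'}$. By (4), $*_U^d$ is a composite of the two operations $*_T^d$, so it too commutes with $*_{U'}^{d'}$.

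*Step 3: $*_S^d$ varies with $d$.* Otherwise $\sim_S$ and $\sim_{S^c}$, which the operation determines, do not depend on $d$. Let $F_1$ and $F_0$ be the classes of $\tilde E$ under these relations. They are independent.

Now $\tilde\alpha$ is a function of $(\tilde D,F_1)$ and $\tilde\beta$ is a function of $(\tilde D,F_0)$. Since $\alpha\perp\beta\mid E$,
$$\Pr(\tilde\alpha=a,\tilde\beta=b)=\mathbb E\big[\Pr(\tilde\alpha=a\mid\tilde E)\Pr(\tilde\beta=b\mid\tilde E)\big].$$
The two factors depend only on $F_1$ and $F_0$ respectively. The expectation factorises, contradicting (iii).

*Step 4: choosing one run.* Fix two different operations $*_S^{d_0}$ and $*_S^{d_1}$. Let $V'\subseteq V$ be a minimal set on which they differ and which is closed under all $*_U^d$ with $U\subseteq\Omega$. We claim that on $V'$ each of these operations is a projection onto one of its arguments.

Suppose that $*$ is not, and take $c\in V'$. By Step 2 and (2), the maps $e\mapsto e*c$ and $e\mapsto c*e$ are homomorphisms for all the operations, so their images are closed. The maps are jointly injective, because $(e*c)*(c*e)=e$. Both images are proper: by (2), if either map were onto $V'$, then $*$ would be a projection. The two chosen operations differ on one of the images, contradicting minimality.

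For each $d$, consider the sets $U\subseteq\Omega$ for which $*_U^d$ is the left projection on $V'$. By (3) they form an ultrafilter, so they are the sets containing some point $\omega(d)$. Put $\omega=\omega(\tilde D)$. By (1) and (i), $f(\omega)$ is a function of $\tilde f$. Exactly one of $\omega(d_0)$ and $\omega(d_1)$ lies in $S$. ∎

The distribution of $\omega$ inherits every unconditional independence common to $\mathcal M$. The next lemma shows that this is enough information.

**Lemma 4** (Proof in Appendix A). *For $\mathcal K$ as in Theorem 1, there are a finite set $\Omega$, a function $D_1$ on it, an event $S$, and distributions $\mu_P$ for $P\in\mathcal K$, with the following properties.*

1. *Under $\mu_P$, the variable $D_1$ has distribution $P$, and $S$ has probability $1/2$.*
2. *Suppose that a distribution $Q$ on $\Omega$ has $0<Q(S)<1$ and satisfies every statement $f\perp g$ common to all the $\mu_P$. Then the distribution of $D_1$ under $Q$ lies in $\mathcal K$.*

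### 3.2 Proof of Theorem 1

*Preparing $G$.* Replace each edge $X\to Y$ that starts at an observed node by an edge into $Y$ from a new, uniformly distributed, observed root with the alphabet of $X$. The models of the two graphs consist of the same tests. The old probability $P(v)$ is a fixed rational multiple of the new probability that the outcomes are $v$ and each new root agrees with the node it replaces. So $\mathcal K$ pulls back to a non-empty set of the same kind, whose defining conditions include uniformity of the new roots.

We may thus assume that each observed node of $G$ is childless, or is a root with one child. Then $\mathcal T(G)$ is closed under applying a separate function to each observed node. At a childless node this is coarse-graining. At a root, we mix the child's tests according to the distribution of the old value given the new one.

*The graph $G^+$.* Apply Lemma 4, and form $\Theta$ with $\mathcal M=\{\mu_P\}$. Add the following observed nodes:

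- a node $R$, whose parents are the observed nodes of $G$;
- three children $f^1,f^2,f^3$ of $R$, for each function $f$ on $\Theta$;
- a node $[f,g]$ with parents $f^1$ and $g^2$, for each pair $f,g$.

In the *intended extension* of $P\in\mathcal K$, the node $R$ holds a point of $\Theta$, sampled conditionally on $D_1$ being the observed data. Each $f^i$ holds $f(R)$, and $[f,g]$ holds the pair of its parents' values.

Let $\Sigma$ consist of the elementary statements that hold in all intended extensions, and let $\varphi$ be $\alpha^1\perp\beta^2$. Every intended extension violates $\varphi$, so (1) implies (2) in the theorem.

*The converse.* Take a distribution in $\mathcal T(G^+)$ that satisfies $\Sigma$ but not $\varphi$. For $i\neq j$, the set $\Sigma$ contains $f^i\perp R\mid f^j$. The conditional distributions of $R$ given $f^1$, $f^2$ and $f^3$ therefore coincide. Call this random distribution $\tilde f$.

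The variable $\tilde f$ is a function of each $f^i$, and $f^i\perp R\mid\tilde f$. Since $f^1\perp f^2\mid R$, it is also a function of $R$. We check the hypotheses of Lemma 3.

(i) If $h$ is a function of $(f,g)$, then $\Sigma$ contains $h^1\perp h^3\mid[f,g]$. So $\tilde h$ is a function of $[f,g]$. By $d$-separation, $[f,g]\perp R\mid f^1,g^2$, so $\tilde h$ is a function of $(f^1,g^2)$. Given $R$, these two nodes are independent, with distributions determined by $\tilde f$ and $\tilde g$. Hence $(f^1,g^2)\perp R\mid\tilde f,\tilde g$, and $\tilde h$ is a function of $(\tilde f,\tilde g)$.

(ii) From $f^1\perp g^2\mid h^3$ we get $\tilde f\perp\tilde g\mid h^3$. Conditioning $R$ on $h^3$ is the same as conditioning it on $\tilde h$. The unconditional case is immediate.

(iii) The nodes $\alpha^1,\beta^2$ arise from $\tilde\alpha,\tilde\beta$ through independent channels, and they are dependent.

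Lemmas 3 and 4 now give an $\omega$ for which the distribution of $D_1(\omega)$ lies in $\mathcal K$. Let $X$ be an observed node of $G$, and let $x$ be the corresponding component of $D_1$. Since $\Sigma$ contains $x^1\perp x^2\mid X$, both $\tilde x$ and $x(\omega)$ are functions of $X$.

The marginal on the observed nodes of $G$ lies in $\mathcal T(G)$. By the closure property above, so does the distribution of $D_1(\omega)$. ∎

## 4 Entropic inequalities detect all Bell nonlocality

Step 2 of Lemma 3 used exact independence to combine arbitrary values of two variables. A mutual information that is merely small compared with the other entropies does not permit this. We therefore need a different argument, in which the splittings arising from different data need not be compatible.

### 4.1 The inequality

Consider $n$ parties. The setting $x_i$ of party $i$ is a string of bits indexed by a non-empty set $J_i$. Let $J$ be the disjoint union of the $J_i$, and let $m=|J|$.

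The *Bell GDAG* has an observed root $X_j$ for each $j\in J$, one unobserved root $\Lambda$, and an outcome node $A_i$ for each party. The parents of $A_i$ are $\Lambda$ and the $X_j$ with $j\in J_i$. Every finite Bell scenario takes this form after duplicating some settings. A correlation $p(a|x)$ is *local* if it is a mixture of deterministic strategies $a_i=a_i(x_i)$.

**Theorem 5.** *Let $p$ be a nonlocal correlation. There are a GDAG, obtained from the Bell GDAG by adding observed nodes with only observed parents, and a linear inequality in the joint entropies of its observed nodes, such that:*

1. *every classical distribution, on any finite alphabets, satisfies the inequality;*
2. *the inequality is violated by finitely many uses of $p$ followed by classical processing, and hence in every theory that realises $p$.*

No local correlation has this property, so the theorem characterises nonlocality. The violation tolerates noise, by continuity of entropy.

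To state the inequality, fix finite outcome sets, and let $\Omega$ be the set of pairs $(x,a)$. Call $L\subseteq\Omega$ *unavoidable* if every deterministic strategy has $(x,a(x))\in L$ for some $x$. For $c\in\{0,1\}$, let $S_c$ be the event that all $m$ setting bits equal $c$.

Write $D$ for the collection of setting and outcome nodes. For $U\subseteq\Omega$, let $D_U$ consist of those nodes on which membership of $U$ depends. The GDAG $G_\ell$ is the Bell GDAG with the following observed nodes added, where $o$ is the first basis vector of $\mathbb F_2^\ell$.

| Node | Parents | Intended value |
|---|---|---|
| $E$ | none | uniform in $\mathbb F_2^\ell$ |
| $N_{U,u}$, for $U\subseteq\Omega$ and $u\in\mathbb F_2^\ell$ | $D_U$ and $E$ | $1_U\,(u\cdot E)$ |
| $\beta$ | all $X_j$ and $E$ | $1_{S_0}(1-o\cdot E)$ |

Put $\alpha=N_{S_1,o}$. Let $\varepsilon$ be the sum of all quantities of the following forms:

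- (E1) $H(N_{U,u+v}\mid N_{U,u},N_{U,v},D)$;
- (E2) $H(N_{U\cup U',u}\mid N_{U,u},N_{U',u},D)$ and $H(N_{U,u}\mid N_{U\cup U',u},D)$;
- (E3) $I(N_{U,u}:N_{U^c,u}\mid D)$;
- (E4) $I(N_{\Omega,u}:(N_{\Omega,v})_{v\in Y}\mid D)$, for subspaces $Y$ and $u\notin Y$;
- (E5) $H(\beta\mid N_{S_0,o},D)$ and $I(\alpha:\beta\mid E)$.

Each of these is non-negative, and vanishes for the intended values.

**Proposition 6.** *Let $L$ be unavoidable and let $k\ge1$. For all sufficiently large $\ell$, every classical distribution on $G_\ell$ satisfies*
$$I(\alpha:\beta)\ \le\ \frac{2m+1}{k}\,H(N_{\Omega,o})+k^m\,H(N_{L,o}\mid D)+\ell\,\varepsilon. \tag{5}$$

In this statement the names of the nodes are only names. The classical model may use any finite alphabets and any mechanisms.

*Proof of Theorem 5, given Proposition 6.* The local correlations form a closed set. So for some $\eta>0$, none of them is within $\eta$ of $p$ in every entry.

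Let the settings be uniform. Each party feeds the same setting into $M$ independent copies of $p$ and reports all $M$ outcomes. Let $L$ be the event that the empirical distribution of the $M$ joint outcomes differs from $p(\cdot|x)$ by more than $\eta$ in some entry. Its probability $\delta_M$ tends to zero as $M\to\infty$.

The event $L$ is unavoidable. If a deterministic strategy avoided it for every $x$, then choosing one of its $M$ rounds at random would give a local correlation within $\eta$ of $p$.

Give the added nodes their intended values. The right side of (5) is $(2m+1)/k+k^m\delta_M$ bits. The left side is a positive number depending only on $m$, because $\alpha$ and $\beta$ indicate disjoint events of probability $2^{-m-1}$. Choose $k$ large, then $M$, then $\ell$. ∎

The rest of this section proves Proposition 6.

### 4.2 Copies of a classical model

Take a classical model on $G_\ell$. Keep a single $\Lambda$ and a single $E$, and draw $k$ independent samples of each $X_j$. A *context* $\sigma\in\{1,\dots,k\}^J$ selects one sample of each.

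Every other node gets one copy for each choice of samples of the $X_j$ among its ancestors. That copy is generated from the corresponding copies of its parents, with fresh private randomness. Each context then carries the original joint distribution. This is the only place where we use classicality.

Let $J_U$ be the set of $j$ for which $X_j$ is an ancestor of the nodes $N_{U,u}$. A *label* $U^\sigma$ is a pair $(U,\sigma|_{J_U})$. For a label $F=U^\sigma$, write $F_u$ for the corresponding copy of $N_{U,u}$. The label $V=\Omega^\sigma$ does not depend on $\sigma$.

Let $\mathbf D$ consist of $\Lambda$ and all copies of settings and outcomes. On sets of the variables $F_u$, define
$$r(\,\cdot\,)=H(\,\cdot\mid\mathbf D).$$
Within one context, $r$ equals the original entropy conditional on $D$.

Given a context $\tau$, call a copy or a label *early* if each sample index $\sigma_j$ that it carries is smaller than $\tau_j$. In particular $V$ is early.

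**Lemma 7.** *Fix $\tau$. Let $\emptyset=Y_0\subseteq\dots\subseteq Y_q$ be sets of variables $F_u$ with early labels, such that $V_o\in Y_q$. Then*
$$I(\alpha:\beta)\le\varepsilon+\sum_{t=1}^q\ \min_{c\in\{0,1\}}\Big[r\big((S_c^\tau)_o\mid Y_{t-1}\big)-r\big((S_c^\tau)_o\mid Y_t\big)\Big]. \tag{6}$$

*Proof.* Use the copies of $\alpha$ and $\beta$ in context $\tau$. Let $\mathbf D'$ be the early part of $\mathbf D$, including $\Lambda$. By construction,
$$(\alpha,\beta)\perp\mathbf D',\qquad (\alpha,\beta)\perp(Y_q,\mathbf D')\mid E,\qquad \mathbf D\perp(E,Y_q)\mid\mathbf D'. \tag{7}$$
For any random variables $Y,Z$,
$$I(\alpha:\beta\mid Z)\le I(\alpha:\beta\mid Y,Z)+\min\{I(\alpha:Y\mid Z),\,I(\beta:Y\mid Z)\}.$$

Start from $I(\alpha:\beta)=I(\alpha:\beta\mid\mathbf D')$, and use this inequality to condition successively on $Y_1,\dots,Y_q,E$. By (7), we end at $I(\alpha:\beta\mid E)$. The third relation in (7) shows that replacing $\mathbf D'$ by $\mathbf D$ can only increase the terms inside each minimum.

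After this replacement, the final step costs at most $H(\alpha\mid V_o,\mathbf D)$. At step $t$, the $\alpha$-term is the $c=1$ term of (6). The $\beta$-term exceeds the $c=0$ term by at most
$$I(\beta:Y_t\mid Y_{t-1},(S_0^\tau)_o,\mathbf D).$$
These excesses sum to at most $H(\beta\mid(S_0^\tau)_o,\mathbf D)$. The three leftover quantities are distinct summands of $\varepsilon$. ∎

To prove (5), we need a sequence $Y_t$ that makes (6) small.

### 4.3 From entropies to a lattice

We shall need to intersect pieces of the coin that belong to different contexts. Random variables have no intersections in general. The parities $u\cdot E$ were included to supply a substitute.

A *polymatroid* is a monotone submodular function $r$ on finite sets, with $r(\emptyset)=0$. We write $r(A\mid B)=r(A\cup B)-r(B)$. Let $W$ be an $\mathbb F_2$-vector space of countably infinite dimension, with a distinguished vector $o\ne0$.

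A *linear system* on a finite set of labels $\mathcal S\ni V$ is a polymatroid on the symbols $F_u$, for $F\in\mathcal S$ and $u\in W$, such that
$$r(F_{u+v}\mid F_u,F_v)=0,\qquad r(F_u\mid V_u)=0,\qquad r(V_{u_1},\dots,V_{u_q})=\operatorname{rank}(u_1,\dots,u_q). \tag{8}$$

**Lemma 8** (Proof in Appendix B). *The labels of a linear system can be mapped into a modular lattice with top element $V$. The lattice carries a non-negative, strictly increasing function $\dim$ satisfying*
$$\dim(y\vee z)+\dim(y\wedge z)=\dim y+\dim z,$$
*and the following hold.*

- *(a) For labels $F^1,\dots,F^q$, we have $\dim(F^1\vee\dots\vee F^q)=r(F^1_o,\dots,F^q_o)$.*
- *(b) Each lattice expression $z$ in the labels has an associated finite set $\hat z$ of symbols, using only labels that occur in $z$. For every label $F$ and all expressions $z_1,\dots,z_q$,*
$$r(F_o\mid\hat z_1\cup\dots\cup\hat z_q)=\dim F-\dim\big(F\wedge(z_1\vee\dots\vee z_q)\big).$$

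### 4.4 Local strategies from chains

In this subsection we work in any modular lattice with bottom $\mathbf 0$, top $\mathbf 1$, and a function $\dim$ as above, with $\dim\mathbf0=0$. The lattice of subspaces of a vector space is a good example to keep in mind.

For an interval $t=[y,z]$ and an element $F$, put
$$|t|=\dim z-\dim y,\qquad F|_t=(F\wedge z)\vee y,$$
$$\dim_tF=\dim(F|_t)-\dim y=\dim(F\wedge z)-\dim(F\wedge y).$$
The quantity $\dim_tF$ is monotone in $F$. Over the steps of a finite chain from $\mathbf0$ to $\mathbf1$, it sums to $\dim F$. By modularity, $(F|_t)|_{t'}=F|_{t'}$ for every subinterval $t'$ of $t$.

We say that $F$ *fills* $t$ if $F|_t=z$, and *misses* $t$ if $F|_t=y$. Both properties pass to subintervals. Inserting $F|_t$ into $t$ divides it into a step that $F$ fills and a step that $F$ misses. We always discard steps of length zero.

A *decomposition* over a finite set is a map $C$ from its subsets to the lattice, such that:

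- unions are sent to joins;
- the empty set is sent to $\mathbf0$, and the whole set to $\mathbf1$;
- $C(U)\wedge C(U^c)=\mathbf0$ for every $U$.

Then $\dim C(\cdot)$ is additive, and it follows that intersections are sent to meets. We say that $F$ is *split* by $C$ if $F=\bigvee_b(F\wedge C(b))$, where $b$ ranges over single points.

**Lemma 9.** *The elements split by $C$ form a sublattice. If both ends of $t$ are split, then $U\mapsto C(U)|_t$ is a decomposition of the interval $t$. If also $F$ is split and fills $t$, then*
$$(F\wedge C(b))|_t=C(b)|_t. \tag{9}$$

*Proof.* Put $\nu_b(F)=\dim(F\wedge C(b))$. We always have $\sum_b\nu_b(F)\le\dim F$, with equality exactly when $F$ is split. We also have
$$\nu_b(F\vee F')+\nu_b(F\wedge F')\ge\nu_b(F)+\nu_b(F').$$
For split $F$ and $F'$, summing over $b$ forces equality throughout. So split elements form a sublattice, on which each $\nu_b$ is modular.

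For split $F$, we have $F\wedge C(U)\ge\bigvee_{b\in U}(F\wedge C(b))$. Adding the dimensions for $U$ and $U^c$ shows that equality holds. Apply this to both ends of $t=[y,z]$. It follows that $C(\cdot)|_t$ sends unions to joins and has additive dimension in $t$, so it is a decomposition.

Finally, if $F$ is split and fills $t$, then
$$\dim_t(F\wedge C(b))=\nu_b(F\wedge z)-\nu_b(F\wedge y)=\nu_b(F|_t)-\nu_b(y)=\dim_tC(b).$$
This gives (9). ∎

Now suppose that each context $\sigma$ has a decomposition $C^\sigma$ over $\Omega$, and that $C^\sigma(U)$ depends only on the label $U^\sigma$. Call such a family *consistent*.

A *coloured chain for $\tau$* is a finite chain from $\mathbf0$ to $\mathbf1$ in the sublattice generated by the early elements $C^\sigma(U)$. Each of its steps is coloured $0$, coloured $1$, or called *live*. Its *cost* is
$$\sum_{c\in\{0,1\}}\ \sum_{t\text{ coloured }c}\dim_tC^\tau(S_c).$$

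We first treat the setting bits alone.

**Lemma 10.** *Consider a consistent family over $\{0,1\}^J$, with no outcomes. There are coloured chains, one for each $\tau$, such that:*

- *(a) the average cost over $\tau$ is at most $(2|J|/k)\dim\mathbf1$;*
- *(b) for every live step $t$ and every $x\in\{0,1\}^J$, some early element $C^\sigma(x)$ fills $t$.*

*Proof.* We use induction on $|J|$. With no bits, take a single live step. Otherwise choose a bit $j$. Let $P_c^s$ be the element for the event that this bit equals $c$, when its sample index is $s$. Define
$$y_s=\bigvee_{s'<s}P_1^{s'},\qquad t_s=[y_s,y_{s+1}],\qquad y_{s,s'}=y_s\vee\bigvee_{s''<s'}P_0^{s''}|_{t_s}.$$

Write $f=\tau_j$. Take the chain $y_1\le\dots\le y_f\le\mathbf1$, and refine each $t_s$ with $s<f$ by $y_{s,1},\dots,y_{s,f}$. This uses only early elements.

Colour $[y_f,\mathbf1]$ with $1$. Since $C^\tau(S_1)\le P_1^f$, its cost is at most $\dim y_{f+1}-\dim y_f$. Summed over $f$, these bounds telescope to at most $\dim\mathbf1$.

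Colour each $[y_{s,f},y_{s+1}]$ with $0$. Its cost is at most $\dim y_{s,f+1}-\dim y_{s,f}$. Summed over $f$ and $s$, these bounds give at most $\sum_s|t_s|\le\dim\mathbf1$. The average cost so far is therefore at most $(2/k)\dim\mathbf1$.

Each remaining step $t=[y_{s,s'},y_{s,s'+1}]$ is filled by both $P_1^s$ and $P_0^{s'}$. Any sample of bit $j$ shares a context with any choice of samples of the other bits. So every $P_c^s$ is split by every decomposition of the other bits. By Lemma 9, those decompositions restrict to a consistent family on $t$.

Apply the induction hypothesis inside each such $t$, which does not depend on the other indices of $\tau$. By monotonicity, this adds an average cost of at most $2(|J|-1)|t|/k$. That proves (a).

For (b), let $t'\subseteq t$ be live, and write $x=(c,x')$. Choose an early $P_c^s$ that fills $t$, and an early $C^{\sigma'}(x')$ that fills $t'$. By (9), their meet $C^\sigma(x)$ fills $t'$. ∎

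We now include the outcomes.

**Lemma 11.** *Consider a consistent family over $\Omega$. There are coloured chains, one for each $\tau$, with average cost at most $(2m/k)\dim\mathbf1$. In each chain the live steps $t$ can be assigned deterministic strategies $a^t$ so that, for every $(x,a)\in\Omega$,*
$$\sum_{t\text{ live}:\ a^t(x)=a}|t|\ \le\ \sum_\sigma\dim C^\sigma(x,a). \tag{10}$$

*Proof.* We use induction on the number of parties. With no parties, take a single live step.

Apply Lemma 10 to the bits of party 1. Refine the live steps by inserting restrictions of the finitely many early elements of party 1, until each such element fills or misses each live step.

Order the outcomes of party 1. For a live step $t$ and a setting $x_1$, choose early samples $\sigma_1$ for this party such that $C^{\sigma_1}(x_1)$ fills $t$. Define $a_1^t(x_1)$ to be the first outcome $a_1$ for which $C^{\sigma_1}(x_1,\le a_1)$ fills $t$. Then $C^{\sigma_1}(x_1,<a_1)$ misses $t$.

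Fix samples $\sigma'$ for the other parties, and a list $b$ of their settings and outcomes. Every element of party 1 is split by their decomposition $C^{\sigma'}$, and hence so is every element of the chain. Put
$$F=C^{\sigma_1}(x_1,<a_1),\qquad F'=C^{\sigma_1}(x_1,\le a_1).$$
The quantities
$$\dim_t\big(F'\wedge C^{\sigma'}(b)\big)-\dim_t\big(F\wedge C^{\sigma'}(b)\big)$$
are non-negative, and their sum over all steps is $\dim C^{(\sigma_1,\sigma')}(x_1,a_1,b)$.

Consider a live step at which we chose $\sigma_1$ and $a_1$ for the setting $x_1$. By (9), its term equals $\dim_tC^{\sigma'}(b)$. Summing over $\sigma_1$ therefore gives
$$\sum_{t\text{ live}:\ a_1^t(x_1)=a_1}\dim_tC^{\sigma'}(b)\ \le\ \sum_{\sigma_1}\dim C^{(\sigma_1,\sigma')}(x_1,a_1,b). \tag{11}$$

By Lemma 9, the other parties' decompositions restrict to a consistent family on each live step $t$. Apply the induction hypothesis there, and let all the resulting live steps inherit $a_1^t$. Combining that hypothesis with (11), summed over $\sigma'$, gives (10).

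The average cost from party 1 is at most $(2|J_1|/k)\dim\mathbf1$. Each $t$ adds at most $2(m-|J_1|)|t|/k$, which gives the stated total. ∎

### 4.5 Proof of Proposition 6

Suppose that for infinitely many $\ell$, some classical model on $G_\ell$ violates (5). Put $h=H(N_{\Omega,o})=r(V_o)$. Lemma 7 with $Y_1=\{V_o\}$ gives $I(\alpha:\beta)\le\varepsilon+h$. A violation therefore implies $(\ell-1)\varepsilon<h$. So $h>0$ and $\varepsilon/h\to0$.

By (E1) and (E4), $r(V_u)\le h+2\varepsilon$. By (E2), $r(F_u)\le h+3\varepsilon$. The set of labels does not depend on $\ell$. Let $W=\bigcup_\ell\mathbb F_2^\ell$, and pass to a subsequence along which $I(\alpha:\beta)/h$ converges and $r/h$ converges on every finite set of symbols. Call the limits $\gamma$ and, again, $r$.

By (E1), (E2) and (E4), the limit is a linear system. Here $r(V_u)=1$ for every $u\neq0$: for $u\ne o$, both $V_u$ and $V_o$ are independent of $V_{u+o}$, and given it they determine each other.

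Apply Lemma 8. By (E2) and (E3), the images $C^\sigma(U)$ of the labels $U^\sigma$ form a consistent family of decompositions, with $\dim\mathbf1=1$. There are $k^m$ contexts, so the violations of (5) give
$$\gamma\ \ge\ \frac{2m+1}{k}+\sum_\sigma\dim C^\sigma(L). \tag{12}$$

By Lemma 11, some $\tau$ has a coloured chain $\mathbf0=z_0<\dots<z_q=V$ of cost at most $2/k$ that satisfies (10). Since $L$ is unavoidable, every live step is counted in (10) for some $(x,a)\in L$. The live steps thus have total length at most $\sum_\sigma\dim C^\sigma(L)$.

Write each $z_t$ as an expression in early labels, and put $Y_t=\hat z_1\cup\dots\cup\hat z_t$, where $\hat V=\{V_o\}$. These finite sets of symbols are sets of early random variables for all large $\ell$. So (6) applies to them, and passes to the limit.

By Lemma 8(b), the bracket in (6) becomes $\dim_tC^\tau(S_c)$. On a coloured step, choose $c$ to be its colour. On a live step, bound the bracket by $|t|$. We obtain
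$$\gamma\ \le\ \frac{2m}{k}+\sum_\sigma\dim C^\sigma(L),$$
which contradicts (12). ∎

## 5 Conclusions

The independences that a causal structure forces are theory-independent. We have shown that the implications between independences are not, and that they determine a theory's correlations up to closure. We have also shown that linear entropic inequalities detect every instance of Bell nonlocality. Both conclusions survive unbounded alphabets and need no trust in the classical post-processing beyond its causal structure.

Our graphs are very large, and the value of $\ell$ in (5) comes from a compactness argument. Small explicit witnesses for particular quantum correlations would be useful.

Theorem 5 is also narrower than Theorem 1, since it concerns a single source and compares a theory only with the classical one. Lemma 11 relies on every choice of samples for one party sharing a context with every choice for the others. This fails when several independent sources are copied. Whether entropy cones, like independence patterns, separate every pair of theories remains open.

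## Appendix A: Encoding polynomial inequalities

*Proof of Lemma 4.* Let $d\ge1$ bound the degrees of the $g_j$. Clear denominators, and homogenise using $\sum_vP(v)=1$. We may then write
$$g_j(P)=\mathbb E\,\gamma_j(D_1,\dots,D_d),$$
where $\gamma_j$ is integer-valued and the $D_i$ are independent samples from $P$. Choose $l$ with $|\gamma_j|\le2^{l-1}$ for all $j$.

The coordinates of $\Omega$, which are independent under $\mu_P$, are:

- the samples $D_1,\dots,D_d$;
- two fair bits $s,s'$, with $S=\{s=1\}$;
- $l$ fair bits, read as an integer $Z$ with $0\le Z<2^l$;
- a bit $z_j$ for each polynomial.

The event $U_j=\{Z<2^{l-1}+\gamma_j(D_1,\dots,D_d)\}$ has probability $\tfrac12+2^{-l}g_j(P)\ge\tfrac12$. Choose the bias of $z_j$ so that $U_j\cap\{z_j=1\}$ has probability exactly $\tfrac12$.

Let $Q$ be as in the lemma. The coordinates are independent under $Q$, since each is independent of all the others together. Suppose that an event $O$ does not involve $s$ and has probability $\tfrac12$ under every $\mu_P$. Then $S$ is independent of $O$ and of $O\triangle S$ under every $\mu_P$, and hence under $Q$. Since $0<Q(S)<1$,
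$$1-Q(O)=Q(O\triangle S\mid S)=Q(O\triangle S\mid S^c)=Q(O).$$
So $Q(O)=\tfrac12$.

In particular $s'$ and $Z$ are uniform under $Q$. Taking
$$O=\{s'=0,\ D_1=v\}\cup\{s'=1,\ D_i\ne v\}$$
shows that all the $D_i$ have the same distribution $P'$. Taking $O=U_j\cap\{z_j=1\}$ gives $Q(U_j)\ge\tfrac12$, which says that $g_j(P')\ge0$. ∎

## Appendix B: Adjoining meets to a linear system

*Proof of Lemma 8.* For a set $A$ of labels, write $A_u=\{F_u:F\in A\}$. By (8), $r$ is additive on collections of symbols whose subscripts lie in independent subspaces. For linearly independent $u,v$, it follows that
$$r(A_u)=r(A_u\mid V_v)=r(A_{u+v}\mid V_v)=r(A_{u+v}).$$
So $\rho(A)=r(A_u)$ is the same for all $u\ne0$. The union of the $A_u$ over a finite-dimensional subspace $Y$ has value $\rho(A)\operatorname{rank}Y$.

We show how to adjoin a label $Z$ for the join or meet of two labels $F,F'$. In each case $Z_u$ stands for a pair of old symbols. For a set $B$ of symbols, $\hat B$ denotes the result of making these substitutions.

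*Joins.* Let $Z_u$ stand for $\{F_u,F'_u\}$, and put $r'(B)=r(\hat B)$. This is a linear system.

*Meets.* Write $W=W'\oplus W''$ with $o\in W'$, and with a linear isomorphism $u\mapsto\bar u$ from $W'$ to $W''$. The new system has subscripts in $W'$. Let $Z_u$ stand for $\{F_{u+\bar u},F'_{\bar u}\}$. Let $Y_B$ be the span of those $u$ with $Z_u\in B$, and put
$$r'(B)=r(\hat B)-\rho(F,F')\operatorname{rank}Y_B.$$

To see that $r'$ is monotone, take a finite-dimensional $Y\subseteq W'$ containing all the subscripts concerned, and put $V_Y=\{V_u:u\in Y\}$. Given $V_Y$, the set $\hat B$ is equivalent to $\{F_{\bar u},F'_{\bar u}:u\in Y_B\}$, which is independent of $V_Y$. Hence
$$r'(B)=r(\hat B)-r(\hat B\mid V_Y)=r(V_Y)-r(V_Y\mid\hat B),$$
and this is monotone in $B$.

Call $B$ *saturated* if it contains $Z_u$ for every $u\in Y_B$. By (8), saturating a set does not change $r'$. The submodular inequality holds for saturated sets, because $B\mapsto r(\hat B)$ is submodular and rank is modular on subspaces. It follows for all sets by monotonicity.

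So $r'$ is a polymatroid. It agrees with $r$ on old symbols, and the first condition of (8) holds for $Z$. For $u\ne0$,
$$r'(Z_u)=\rho(F)+\rho(F')-\rho(F,F'),$$
$$r'(Z_u,F_u)=r(F_u,F_{\bar u},F'_{\bar u})-\rho(F,F')=\rho(F),$$
$$r'(Z_u,F'_u)=r(F'_u,F_{u+\bar u},F'_{u+\bar u})-\rho(F,F')=\rho(F').$$
Thus $Z_u$ is determined by each of $F_u$ and $F'_u$, and hence by $V_u$. So $r'$ is a linear system.

In both constructions, every old label $F''$ satisfies
$$r'(F''_o\mid B)=r(F''_o\mid\hat B). \tag{13}$$

*The lattice.* Enumerate the lattice expressions in the original labels, with subexpressions first, and adjoin them one at a time. This defines a polymatroid $\rho$ on the set of all expressions. Put $y\le z$ if $\rho(y\mid z)=0$, identify equivalent expressions, and let $\dim=\rho$.

The expression $y\vee z$ is a least upper bound. The expression $y\wedge z$ is a lower bound of dimension $\rho(y)+\rho(z)-\rho(y,z)$. If $w$ is another lower bound, submodularity bounds $\rho(w,y\wedge z)$ by the same number, so $w\le y\wedge z$.

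We therefore have a lattice with a strictly increasing modular function, and any such lattice is modular. Part (a) holds by construction. For part (b), define $\hat z$ by undoing all the substitutions in the symbol $z_o$, and apply (13) at each stage. ∎
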